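\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\NN{\mathcal{NN}}
\def\tO{\widetilde{\mathcal{O}}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}

\begin{document}
\title{Super approximation of spectral Barron functions\\ jointly in width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks of width $W$ and depth $L$ cannot approximate the $d$-dimensional spectral Barron class of smoothness $s$ faster than $(WL)^{-1-2s/d}$, up to logarithmic factors. Ma and Yang proved this bound, attained half of its exponent in the width, and asked whether super approximation is possible. We show that for every $s>0$ and $d\ge1$ the bound is attained in the uniform norm, up to logarithmic factors, whenever $W\le (WL)^{c_0s/d}$, where $c_0>0$ is an absolute constant. For $s\ge d/c_0$ this covers all network shapes, down to polylogarithmic depth. Consequently, least squares over fully connected networks of these shapes attains the minimax rate up to logarithmic factors. In high dimension, we show that polylogarithmic depth improves the Monte Carlo exponent in the width by order $\sqrt{s/d}$, instead of $s/d$. The main tool is a low-rank plus sparse decomposition of the Fourier matrix, which lets a network evaluate a sparse Fourier sum with far fewer neurons than terms.
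\end{abstract}

\section{Introduction}

A fully connected neural network is specified by its width $W$ and its depth $L$, and a basic task of approximation theory is to find the accuracy that these two numbers allow. For ReLU networks and functions of classical smoothness $s$ in dimension $d$, the answer is $(WL)^{-2s/d}$ up to logarithmic factors \citep{yarotsky,lu,shen,siegel,yang,nagler}. This is known as super approximation: $WL$ neurons are as effective as $(WL)^2$ basis functions. It is the most one can expect, because the pseudo-dimension of these networks is about $W^2L^2$ \citep{bhlm}. The constructions store local Taylor coefficients on a grid of $(WL)^2$ cells, and their exponent tends to zero as $d$ grows.

Barron \citep{barron} found that a Fourier moment condition gives exponents that do not deteriorate in this way. Write $e(t)=e^{2\pi\ii t}$ and $\Omega=[0,1]^d$. For $s>0$, the spectral Barron norm of $f:\Omega\to\bR$ is
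\[
\|f\|_{\cB^s(\Omega)}=\inf\left\{\int_{\bR^d}(1+|\xi|)^s|\widehat g(\xi)|\,d\xi:\ f(x)=\int_{\bR^d}\widehat g(\xi)e(\xi\cdot x)\,d\xi\ \text{ on }\Omega\right\},
\]
and $\cB_1^s(\Omega)$ denotes the unit ball. Sums of $W$ cosines approximate this ball at the rate $W^{-1/2-s/d}$ in $L^2$ \citep{siegelxu}, and uniformly up to a logarithm \citep{msx}. For deep ReLU networks, Liao and Ming \citep{liao} obtained $W^{-sL}$ when $sL\le1/2$. Song, Ko and Hong \citep{song} obtained $L^{-1/2}$ at fixed width, even under a logarithmic moment condition. Ma and Yang \citep{mayang} reached $W^{-1/2-s/d}$, up to logarithms, with sparse networks of depth $\cO(\log^2W)$. They also identified the minimax regression rate $n^{-\frac{d+2s}{2d+2s}}$ up to logarithms, and proved the lower bound \citep[Theorem 2.3]{mayang}
\begin{equation}\label{lower}
\sup_{f\in\cB_1^s(\Omega)}\ \inf_{\phi\in\NN(W,L)}\|f-\phi\|_{L^2(\Omega)}\gtrsim\big(WL\log(WL)\big)^{-1-\frac{2s}{d}}
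\end{equation}
for the class $\NN(W,L)$ of all ReLU networks of width $W$ and depth $L$. They left open whether super approximation holds for spectral Barron functions.

The embedding into H\"older classes gives only $(WL)^{-2s/d}$, which misses the entire dimension-free part of the exponent in (\ref{lower}). At the accuracy (\ref{lower}), a spectral Barron function is a Fourier sum with about $(WL)^2$ terms. Its frequencies are too high for a table with $(WL)^2$ entries, and its terms are too many for $WL$ neurons to evaluate one at a time. We give a third way to evaluate such sums. Our contributions are as follows.

\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item We prove that (\ref{lower}) is attained up to logarithmic factors, in width and depth simultaneously, whenever $W\le(WL)^{c_0s/d}$ (Theorem \ref{thm:main}). This is a polynomial range of widths for every $s$ and $d$, and it is no restriction when $s\ge d/c_0$.
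\item For polylogarithmic depth and all $s,d$, we obtain the exponent $\frac12+\frac1{50}\sqrt{s/d}$ in the width (Theorem \ref{thm:highdim}).
\item We show that fully connected networks of all the shapes in (1) learn spectral Barron functions at the minimax rate up to logarithms, with no sparsity constraint (Theorem \ref{thm:rate}).
\end{enumerate}

Section \ref{sec:main} states the results, Section \ref{sec:app} proves the approximation bounds, and Section \ref{sec:gen} treats regression. We write $X\lesssim Y$ for $X\le CY$ with a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The notation $\tO$ hides logarithmic factors.

\section{Main results}\label{sec:main}

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. The class $\NN(W,L)$ consists of the maps $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_\ell$ are affine and each hidden layer has at most $W$ neurons. We write $\NN_2(W,L)$ for the subclass whose weights and biases lie in $[-2,2]$.

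\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for every $d\ge1$ and $s>0$, there is an integer $A=A(s,d)$ with the following property. Let $W,L\ge1$ be integers and $\lambda=\lceil\log_2(4WL)\rceil$. For every $f\in\cB_1^s(\Omega)$ there is $\phi\in\NN_2(\lambda^AW,\lambda^AL)$ with
\begin{equation}\label{upper}
\|f-\phi\|_{L^\infty(\Omega)}\le\lambda^A\,(WL)^{-1-\frac{2s}{d}}\left(1+\frac{W}{(WL)^{c_0s/d}}\right)^{1/2}.
\end{equation}
\end{theorem}

Together with (\ref{lower}), this shows that the optimal rate in every $L^p(\Omega)$, $2\le p\le\infty$, is $(WL)^{-1-2s/d}$ up to logarithmic factors, as long as
\begin{equation}\label{shape}
W\le(WL)^{c_0s/d}.
\end{equation}
Taking $W=1$ gives the rate $\tO(S^{-1-2s/d})$ in the number $S$ of parameters, for all $s>0$. Taking $L=1$ and $s\ge d/c_0$ gives the rate $\tO(W^{-1-2s/d})$ at polylogarithmic depth. Both exponents are twice that of \citep[Theorem 2.1]{mayang}.

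Outside the range (\ref{shape}), the bound (\ref{upper}) is within a factor $\tO(\sqrt W)$ of (\ref{lower}), and we do not know the optimal rate. The constant $c_0$ given by our proof is small, and we have not optimized it. When $d$ is much larger than $s$ and the depth is polylogarithmic, a different construction improves on (\ref{upper}).

\begin{theorem}\label{thm:highdim}
For every $d\ge1$ and $s>0$ there is an integer $A$ such that, for every integer $W\ge1$ and $f\in\cB_1^s(\Omega)$, some $\phi\in\NN_2(\lambda^AW,\lambda^A)$, where $\lambda=\lceil\log_2(4W)\rceil$, satisfies
\[
\|f-\phi\|_{L^\infty(\Omega)}\le\lambda^A\,W^{-\frac12-\frac1{50}\sqrt{s/d}}.
\]
\end{theorem}

Theorem \ref{thm:main} rests on the following statement about the discrete Fourier transform. A lookup table handles only the case $P\le(WL)^2$. The theorem says that $P$ may exceed $(WL)^2$ by a power, at the price of a proportional loss in the exponent of $W$ in the number of terms.

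\begin{theorem}\label{thm:sparse}
There is an absolute constant $C_0$ such that the following holds. Let $P$ be prime, let $W,L\ge1$ be integers, and let $\eta\ge0$ satisfy $P^{1-\eta}\le(WL)^2$. Suppose that $\sum_{n=0}^{P-1}|c_n|\le1$ and that at most
\[
L^2\max\{W^{2-C_0\eta},W\}
\]
of the complex numbers $c_n$ are nonzero. Then a ReLU network of width $\tO(W)$ and depth $\tO(L)$ computes $\sum_nc_ne(ny/P)$ within $1/P$ from the binary digits of $y\in\{0,\dots,P-1\}$. Here $\tO$ hides an absolute power of $\log(PWL)$.
\end{theorem}

The proof splits the Fourier matrix into a low-rank part and a sparse part. The image of $(c_n)$ under the first can be stored. For the second, each input needs only a few short lists of frequencies. Such splittings are studied under the name of matrix non-rigidity. The idea of interpolating on the typical range of a sum is due to Alman and Williams \citep{aw}, who used it for the Walsh--Hadamard matrix; see \citep{alman} for general Kronecker products. Dvir and Liu \citep{dl} treated the Fourier matrix of order $P$, with a subpolynomial saving in rank. We need a saving $P^\eta$ for a prescribed $\eta$, with both parts in a form that a network can evaluate. We obtain it from the fact that a unitary Fourier matrix of any order has at most four eigenvalues.

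Finally, consider i.i.d.\ data $Y_i=f_0(X_i)+\epsilon_i$, $1\le i\le n$. Here $X_i$ has an arbitrary law $\mu$ on $\Omega$, and $\epsilon_i$ is centered, sub-Gaussian and independent of $X_i$. Let $\cT_B$ denote truncation to $[-B,B]$.

\begin{theorem}\label{thm:rate}
Let $f_0\in\cB_1^s(\Omega)$, and let $W,L$ satisfy (\ref{shape}) and $WL\asymp n^{\frac{d}{4d+4s}}$. With $\lambda$ and $A$ as in Theorem \ref{thm:main}, the least squares estimator $\widehat f_n$ over $\NN_2(\lambda^AW,\lambda^AL)$ satisfies
\[
\bE\|\cT_1\widehat f_n-f_0\|_{L^2(\mu)}^2=\tO\big(n^{-\frac{d+2s}{2d+2s}}\big).
\]
\end{theorem}

This rate is minimax optimal up to logarithms by \citep[Theorem 2.5]{mayang}. The estimator in \citep{mayang} has about $n^{\frac{d}{2d+2s}}$ neurons and a constraint on the number of nonzero weights. Ours has about the square root of that many neurons and no such constraint.

\section{Approximation error}\label{sec:app}

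We first build networks that evaluate long sums of which each input needs only a part. We then prove Theorem \ref{thm:sparse}, and finally Theorems \ref{thm:main} and \ref{thm:highdim}.

\subsection{Network constructions}

Throughout, $\lambda\ge2$ is a parameter with $\log(WL)\lesssim\lambda$. A quantity is \emph{small} if it is at most $\lambda^{\cO(1)}$, and \emph{moderate} if its modulus is at most $2^{\lambda^{\cO(1)}}$. The notation $\tO$ hides a small factor. Bounds for families are uniform, and the exponents in a conclusion depend only on those in the hypotheses.

A network has \emph{cost} $(W,L)$ if it has width $\tO(W)$, depth $\tO(L)$ and moderate weights. Let $g$ be a complex function on a set of bit strings of small length. We say that $g$ is \emph{computable at cost $(W,L)$ with error $\varepsilon$} if such a network outputs the bits of a fixed-point number of small length within $\varepsilon$ of $g$. We omit the error if it can be made $2^{-p}$ for any given small $p$.

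We use three standard facts. The last is the bit extraction technique of \citep{bmm,bhlm}.
\begin{enumerate}[label=\textnormal{(N\arabic*)}]
\item On bits, $\sigma(a+b-1)$ and $1-a$ are conjunction and negation. So Boolean circuits of small size have cost $(1,1)$. This covers arithmetic on numbers of small length and the evaluation of $e(\cdot)$. Adding $\tO(W)$ such numbers along a binary tree has cost $(W,1)$. Real values are carried across layers by $v=\sigma(v)-\sigma(-v)$.
\item If $\beta\in\{0,1\}$ and $|v|\le K$, then $\beta v=\sigma(v-K(1-\beta))-\sigma(-v-K(1-\beta))$.
\item Let $p$ and $1/\delta$ be small, and let $v\in[0,2^p)$ have distance at least $\delta$ from $\bZ$. The leading bit of $\lfloor v\rfloor$ is $\sigma(t+1)-\sigma(t)$ with $t=(v-2^{p-1})/\delta$. Subtracting and repeating gives all its bits at cost $(1,1)$.

Now let $\xi=\sum_{a\ge0}d_aB^{-a}$, where $B\ge8$ is moderate and the $d_a$ are integers with $|d_a|\le B/8$. Then $|\xi-d_0|\le1/4$. After a shift, we can therefore find the bits of $d_0$ and pass to $B(\xi-d_0)$. Thus the digits of $\xi$ can be read successively, at cost $(1,1)$ each.
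\end{enumerate}

\begin{definition}
A function of a bit string $z$ of small length is \emph{simple} if it has the form
\begin{equation}\label{simple}
h(z)=u^\top A_r(z_{i_r})\cdots A_1(z_{i_1})\,v,
\end{equation}
where $r$ and the order of the complex matrices $A_j(0),A_j(1)$ are small, and all entries of the matrices and vectors are moderate.
\end{definition}

These are algebraic branching programs of small size. Moderate functions of one bit are simple. The sum of a small number of simple functions is simple, by using block diagonal matrices. So is their product, by concatenating the expressions (\ref{simple}). We will nest these two operations only a bounded number of times. By padding, and by absorbing $u,v$ into the outer matrices, we can give all members of a family the same order, the same sequence $i_1,\dots,i_r$, and $u=v=e_1$.

\begin{lemma}\label{lem:keyed}
Let $\kappa(z)$ be a fixed substring of $z$, called the key, and let
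\[
g(z)=\sum_{\nu=1}^m\one[\kappa(z)=\kappa_\nu]\,h_\nu(z)
\]
with simple $h_\nu$. Suppose that $m=\tO(W^2L^2)$ and that each value occurs $\tO(L\max\{W,L\})$ times among the $\kappa_\nu$. Then $g$ is computable at cost $(W,L)$.
\end{lemma}

\begin{proof}
We may take $W,L$ to be integers. Put $G=W\min\{W,L\}$ and $M=L\max\{W,L\}$, so that $GM=W^2L^2$. After splitting $g$ into a small number of sums, we may assume that $m\le GM$ and that each key occurs at most $M$ times.

Sort the terms by key. Cut the list greedily into groups of at most $M$ terms, without separating equal keys. Any two consecutive groups have more than $M$ terms together, so there are at most $2G$ groups. Splitting $g$ once more and adding zero terms, we may assume that there are $G$ groups of $M$ terms. Absorb the indicators, which are simple, into the $h_\nu$, and let $g_b$ be the sum over group $b$. Then $g(z)=g_b(z)$, where $b=b(z)$ is found by comparing $\kappa(z)$ with fewer than $G\le WL$ cut points. Making $W$ comparisons at a time, we compute $b$ at cost $(W,L)$.

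\textbf{Case 1: $W\ge L$.} Here $G=M=WL$. Rounding all matrix entries to precision $2^{-p}$ changes $g_b$ by at most $2^{-p}$ times a moderate number independent of $p$. So a small $p$ suffices. Each term is now described by an integer code in $[0,B/8]$, with $B$ moderate, and one small circuit evaluates any term from its code and $z$.

Pack the codes of group $b$ into a vector $\xi_b\in\bR^W$, with $L$ digits in each coordinate. We accumulate $\xi_b=\sum_{b'}\one[b=b']\xi_{b'}$ in $L$ stages. Each stage treats $W$ values of $b'$ with one $W\times W$ weight matrix. Then $W$ parallel subnetworks read the codes by (N3), evaluate the terms and add them.

\textbf{Case 2: $W<L$.} Here $G=W^2$ and $M=L^2$, so a group has too many terms to evaluate separately. We process $L$ terms at once by the classical Kronecker substitution, which encodes a polynomial by one of its values.

Divide each group into $L$ batches of $L$ terms. Consider a batch with matrices $A_{\nu,j}(\beta)$, $0\le\nu<L$. Let $Q_{j,\beta}(X)$ be the matrix polynomial of degree less than $L$ with $Q_{j,\beta}(e(\nu/L))=A_{\nu,j}(\beta)$ for all $\nu$. Its coefficients are moderate, by Fourier inversion. Define
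\[
\Phi_z(X)=\sum_{\text{batches of group }b}e_1^\top Q_{r,z_{i_r}}(X)\cdots Q_{1,z_{i_1}}(X)\,e_1 .
\]
This polynomial has degree less than $rL$. With $[X^a]$ denoting a coefficient,
\begin{equation}\label{coef}
g_b(z)=\sum_{\nu=0}^{L-1}\Phi_z(e(\nu/L))=L\sum_{L\mid a}[X^a]\Phi_z .
\end{equation}
Let $\widetilde Q$ be $2^pQ$ with coefficients rounded to Gaussian integers, and form $\widetilde\Phi_z$ from these polynomials in the same way. The coefficients of $2^{-pr}\widetilde\Phi_z-\Phi_z$ are at most $2^{-p}$ times a moderate number independent of $p$. So again a small $p$ suffices. Choose a moderate $B\ge8$ such that $B/8$ bounds the coefficients of every $\widetilde\Phi_z$. By (N3), the coefficients can be read from the real and imaginary parts of $\widetilde\Phi_z(1/B)$, and (\ref{coef}) can be evaluated, at cost $(1,L)$.

It remains to compute $\widetilde\Phi_z(1/B)$ exactly. This takes $rL$ successive multiplications of a moderate vector $v$ by a matrix $\widetilde Q(1/B)$. At each step, the matrix $R_{b_1,b_2,\beta}$ to be used depends only on $b=(b_1,b_2)\in\{1,\dots,W\}^2$ and on one input bit $\beta$. By (N2), one layer forms the $2W$ vectors $v_{i,\beta'}=\one[b_1=i,\beta=\beta']\,v$. A second layer forms
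\[
\sum_{i'=1}^W\one[b_2=i']\sum_{i,\beta'}R_{i,i',\beta'}\,v_{i,\beta'}=R_{b_1,b_2,\beta}\,v,
\]
since the inner sums are fixed linear maps. Each step has cost $(W,1)$, which completes the proof.
\end{proof}

\begin{remark}\label{rem:easy}
Taking the whole input as the key, we see that any moderate function on $\tO(W^2L^2)$ strings is computable at cost $(W,L)$. Taking the empty key and $W$ parallel networks of cost $(1,L)$, we see that the same holds for any sum of $WL^2$ simple functions.
\end{remark}

\subsection{Sparse Fourier sums}

We begin with the matrix decomposition. Its constants do not depend on the orders $p_j$, and this will allow us to choose the saving in rank by choosing the number of factors.

\begin{lemma}\label{lem:split}
Let $k$ be a positive multiple of $3$, and partition $\{1,\dots,k\}$ into sets $I_1,I_2,I_3$ of equal size. Let $p_1,\dots,p_k\ge2$ be integers with moderate product. Put $F=F_1\otimes\cdots\otimes F_k$, where $F_j=(p_j^{-1/2}e(uv/p_j))_{0\le u,v<p_j}$. Then
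\[
F=Z+E,\qquad E=\sum_{l=1}^3(\Theta_l\otimes\mathrm{Id})E_l,
\]
where the operator norms of $E$ and $E_l$ are at most $1+16^k$, and:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $Z(u,v)=0$ whenever $u$ and $v$ differ in more than $k/2$ coordinates;
\item $\Theta_l$ is an orthogonal projection on the tensor factors in $I_l$, of rank at most $2e^{-k/216}\prod_{j\in I_l}p_j$;
\item each column of $Z$ and of $\Theta_l$ is a simple function of the bits of the row coordinates $u_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $F_j$ is unitary and $F_j^4=\mathrm{Id}$. Hence $F_j=\ii^{H_j}$ for a Hermitian matrix $H_j$ with eigenvalues in $\{0,1,2,3\}$. Let $\mu_j$ be the mean of its eigenvalues, counted with multiplicity. Let $H_j$ act on the $j$th factor, and put $H=\sum_jH_j$ and $\mu=\sum_j\mu_j$. Then $F=\ii^H$.

Let $\psi$ be the polynomial of least degree that agrees with $t\mapsto\ii^t$ at the integers $t\in[0,3k]$ with $|t-\mu|\le k/4$. Its degree $\delta$ is at most $k/2$. Newton's forward difference formula gives
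\[
|\psi(t)|\le\sum_{a\le\delta}2^a\binom{3k+\delta}{a}\le16^k,\qquad t=0,\dots,3k.
\]
Set $Z=\psi(H)$ and $E=F-Z$. Each monomial in the expansion of $\psi(H)$ acts nontrivially on at most $k/2$ factors, which proves (a).

Let $\Theta_l$ be the spectral projection on which $|\sum_{j\in I_l}(H_j-\mu_j)|>k/12$. For a uniformly random element of a product eigenbasis, the eigenvalues of the $H_j$ are independent. By Hoeffding's inequality, the relative rank of $\Theta_l$ is at most $2\exp(-2(k/12)^2/(3k))=2e^{-k/216}$. This is (b).

Identify $\Theta_l$ with $\Theta_l\otimes\mathrm{Id}$. All these operators commute, and $(1-\Theta_1)(1-\Theta_2)(1-\Theta_3)E=0$ by the choice of $\psi$. So we may take $E_l=\prod_{l'<l}(1-\Theta_{l'})E$.

For (c), each of the matrices is a moderate function of a sum $\sum_{j\in I}H_j$. By Fourier inversion modulo $3k+1$, it is a linear combination, with moderate coefficients, of the $3k+1$ matrices $\bigotimes_{j\in I}e(aH_j/(3k+1))$. Each factor is a combination of $F_j^0,\dots,F_j^3$ with coefficients of modulus at most $1$. The entries of these powers are $\one[u_j\equiv\pm v_j \bmod p_j]$ and $p_j^{-1/2}e(\pm u_jv_j/p_j)$. For fixed $v_j$, they are products of functions of single bits of $u_j$.
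\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take $\lambda=\log(4PWL)$, and let $m$ be the number of nonzero coefficients. We show that $g(y)=\sum_nc_ne(ny/P)$ is computable at cost $(W,L)$ with error $1/P$.

Each term of $g$ is simple. So Remark \ref{rem:easy} applies if $m\le WL^2$, if $P\le(WL)^2$, or if $P$ is bounded by an absolute constant. In the remaining case we may decrease $\eta$ and assume that $P$ is large and
\[
(WL)^2=P^{1-\eta},\qquad 0<\eta<1/C_0,\qquad W\ge2,\qquad m\le W^{2-C_0\eta}L^2.
\]
Let $k$ be the least positive multiple of $3$ with $k\ge400\eta\log P$, and put $Q=P^{1/k}$. Then $1/\log Q\le400/C_0+3/\log P$. By taking $C_0\ge2400$ large enough, we may assume that $Q$ exceeds any required absolute constant. In particular $k\le\log P$ and $16^k\le P$.

\textbf{Step 1.} Passing to a tensor product. We combine the index maps of Cooley--Tukey \citep{ct} and Good \citep{good}. By the prime number theorem, $(Q,e^{1/1000}Q]$ contains at least $\ell=\lfloor\sqrt Q\rfloor$ primes. Partition $\{1,\dots,k\}$ into $r=\lceil k/\ell\rceil$ blocks of size at most $\ell$. Choose primes $p_1,\dots,p_k$ in this interval that are distinct within each block. Let $q_i$ be their product over block $i$, and put $M_i=q_1\cdots q_i$, $M_0=1$ and $U=M_r$. Then
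\[
P\le U\le e^{k/1000}P\le P^2 .
\]
Write an integer $n\in[0,U)$ as $\sum_{i=1}^rn_iM_{i-1}$ with $0\le n_i<q_i$. Put $a_i(n)=n_i/q_i$, and put $v_j(n)=n_i\bmod p_j$ for $j$ in block $i$. By the Chinese remainder theorem, $n\mapsto v(n)$ is a bijection onto $\prod_j\{0,\dots,p_j-1\}$.

Given $y$, let $b_i\in[0,1)$ be the fractional part of $M_iy/P$. Then $y_i=q_ib_{i-1}-b_i$ is an integer. Define $0\le u_j<p_j$ by $y_i/q_i\equiv\sum_{j\in\text{block }i}u_j/p_j\pmod1$. Modulo $1$,
\[
\frac{ny}P\equiv\sum_in_ib_{i-1}=\sum_i\frac{n_iy_i}{q_i}+\sum_ia_i(n)b_i\equiv\sum_j\frac{u_jv_j(n)}{p_j}+a(n)\cdot b,
\]
where $b=(b_1,\dots,b_r)$. With the matrices of Lemma \ref{lem:split}, this reads
\begin{equation}\label{kernel}
e(ny/P)=\sqrt U\,\big(Z(u,v(n))+E(u,v(n))\big)\,e(a(n)\cdot b),\qquad0\le n<U.
\end{equation}
A small circuit computes from $y$ the string $z$ formed by the bits of all the integers $u_j$ and $Pb_i$. The function $e(a(n)\cdot b)$ is simple in $z$, and so is every monomial in $b$ of small degree.

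\textbf{Step 2.} Spreading the frequencies. Put
\[
\Lambda=W\min\{W,L\},\qquad h=\lceil2\log\Lambda/\log Q\rceil,\qquad W'=W^{1-1200\eta}\ge1.
\]
Since $2\le\Lambda\le\sqrt P$, we have $1\le h\le k$. Let $V_1,\dots,V_k$ be the cyclic intervals of length $h$ in $\{1,\dots,k\}$. A \emph{pattern} is a pair $(i,J)$ with $J\subseteq V_i$ and $|J|\ge h/2$. Let $t$ be the number of patterns. Using $\Lambda\le W^2$, $k\le400\eta\log P+3$ and $C_0\ge2400$, we get
\begin{equation}\label{patterns}
t\le k2^h\le2kW^{3k/\log P}=\tO(W/W'),\qquad m\le(W'L)^2.
\end{equation}

We permute the spectrum at random, as is done in sparse Fourier algorithms \citep{hikp}. Replace each frequency $n$ of $g$ by
\[
\widetilde n=((\alpha n+\beta)\bmod P)+P\gamma_n\in[0,U),
\]
where $\alpha\in\{1,\dots,P-1\}$, $\beta\in\{0,\dots,P-1\}$ and the $\gamma_n\in\{0,\dots,\lfloor U/P\rfloor-1\}$ are independent and uniform. The new frequencies are distinct. With $y'=\alpha^{-1}y\bmod P$, we have $e(ny/P)=e(-\beta y'/P)\,e(\widetilde ny'/P)$. So the replacement costs only a small circuit.

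Let $n'\ne n$. Conditionally on $\widetilde n$, the variable $\widetilde n'$ takes any given value with probability at most $((P-1)\lfloor U/P\rfloor)^{-1}\le4/U$. For a pattern $(i,J)$, at most $UQ^{-h/2}\le U/\Lambda$ integers in $[0,U)$ have a prescribed restriction $v_J$. Hence, for fixed $n$, the expected number of triples $(n',i,J)$ with $n'\neq n$ and $v_J(\widetilde n')=v_J(\widetilde n)$ is at most $4tm/\Lambda$. By Markov's inequality, there is an outcome in which at least half of the frequencies have at most $8tm/\Lambda$ such triples.

Split off these frequencies and repeat with the others. This writes $g$ as a sum of $\cO(\log P)$ parts, which we treat separately. Fix one part, and rename its frequencies and its variable $n$ and $y$. For every pattern, the number of its frequencies that share any one value of $v_J$ is at most
\begin{equation}\label{load}
1+\frac{8tm}\Lambda=\tO\Big(\frac{W'L^2}{\min\{W,L\}}\Big)=\tO(L\max\{W',L\}).
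\end{equation}
By (\ref{kernel}), this part equals $g_Z+g_E$, where the two summands come from $Z$ and $E$.

\textbf{Step 3.} The sparse part. Suppose that $Z(u,v)\ne0$. By Lemma \ref{lem:split}(a) and averaging, $u$ and $v$ agree in at least $h/2$ coordinates of some $V_i$. Take the first such $i$, and let $J$ be the set of agreements in $V_i$. Let $\chi_{i,J}(u,v)$ be the indicator that this rule produces $(i,J)$. Then
\[
g_Z=\sum_{(i,J)}\ \sum_n\one[u_J=v_J(n)]\;\sqrt Uc_n\,\chi_{i,J}(u,v(n))\,Z(u,v(n))\,e(a(n)\cdot b).
\]
For fixed $v$, the function $\chi_{i,J}$ is a product of indicators $\one[u_j=v_j]$, their complements, and $\{0,1\}$-valued functions of the numbers of agreements in the earlier intervals. These last functions are polynomials of degree at most $k$ with moderate coefficients. So $\chi_{i,J}$ is simple.

By (\ref{patterns}) and (\ref{load}), Lemma \ref{lem:keyed} with key $u_J$ computes each inner sum at cost $(W',L)$. We run the $t=\tO(W/W')$ networks in parallel and add their outputs. Thus $g_Z$ is computable at cost $(W,L)$.

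\textbf{Step 4.} The low-rank part. Replace $e(a\cdot b)$ by its Taylor polynomial of degree $D=\lceil50\log P\rceil$. Since $0\le a\cdot b\le r\le\log P$, the remainder is at most $(2\pi er/(D+1))^{D+1}\le P^{-50}$. The resulting error, summed over all the parts from Step 2, is at most $\sqrt U(1+16^k)P^{-50}\le1/(2P)$. It remains to compute, for $l=1,2,3$, a function of the form
\begin{equation}\label{lowrank}
\sum_{|\tau|\le D}b^\tau\,\big((\Theta_l\otimes\mathrm{Id})w_\tau\big)(u),
\end{equation}
where $\tau$ runs over multi-indices and the $w_\tau$ are fixed vectors with moderate entries. Since $r-1\le k/\ell$, the number of multi-indices is
\[
T=\binom{D+r}r\le(D+1)\,\ell^{\,r-1}(1+1/\ell)^{D+r-1}\le(D+1)\exp\Big(\frac{k\log\ell+D+k}\ell\Big).
\]
We have $D\le50k\log Q+1$ and $\ell=\lfloor\sqrt Q\rfloor$, so $T\le(D+1)e^{k/1000}$ for large $Q$.

Choose a set $\Xi$ of $\operatorname{rank}\Theta_l$ columns of $\Theta_l$ with maximal Gram determinant. By Cramer's rule, every column is a combination of these with coefficients of modulus at most $1$. Hence (\ref{lowrank}) equals
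\[
\sum_\kappa\sum_{|\tau|\le D}\sum_{\xi\in\Xi}\one[u_{I_l^c}=\kappa]\;\gamma_{\kappa,\tau,\xi}\,b^\tau\,\Theta_l(u_{I_l},\xi)
\]
with moderate constants $\gamma_{\kappa,\tau,\xi}$. The terms are simple. Since $\frac1{216}-\frac2{1000}>\frac1{400}$, their number is at most
\[
2Te^{-k/216}U=\tO(e^{-k/400}P)=\tO(P^{1-\eta})=\tO(W^2L^2).
\]
Each key occurs $T\operatorname{rank}\Theta_l=\tO(P^{1/3})=\tO(WL)$ times. Lemma \ref{lem:keyed} therefore computes (\ref{lowrank}) at cost $(W,L)$. Choosing the working precision so that all rounding errors total at most $1/(2P)$ completes the proof.
\end{proof}

\subsection{Upper bounds}

We now drop the sparsity assumption. Part (a) of the next lemma is Maurey's sampling argument. Part (b) evaluates many terms at once by a polynomial of low degree modulo a prime power, an idea used for counting problems by Chan and Williams \citep{cw}.

\begin{lemma}\label{lem:cyclic}
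Let $P\ge(WL)^2$ be a prime with $\log P\lesssim\lambda$, and let $g(y)=\sum_{n=0}^{P-1}c_ne(ny/P)$ with $\sum_n|c_n|\le1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $P^{1-\eta}\le(WL)^2$, then $g$ is computable at cost $(W,L)$ with error $\tO\big((WL)^{-1}W^{\min\{C_0\eta,1\}/2}\big)$.
\item If $W\ge2$, then $g$ is computable at cost $(W,1)$ with error $\tO\big(W^{-1/2-10^{-4}\log W/\log P}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $g\ne0$. Draw $n$ with probability $|c_n|/\|c\|_1$. Then $g(y)=\bE[\theta_ne(ny/P)]$, where $\theta_n=\|c\|_1c_n/|c_n|$ has modulus at most $1$. By Hoeffding's inequality and a union bound over $y$, some average of $m$ samples is uniformly within $\cO(\sqrt{\log P/m})$ of $g$. Applying Theorem \ref{thm:sparse}, in the form proved above, to this average with $m=\lfloor L^2\max\{W^{2-C_0\eta},W\}\rfloor$ gives (a).

For (b), let $y_1,\dots,y_r$ be the bits of $y$, where $r=\lceil\log_2P\rceil$, and put $K=r/\log_2W$. Choose a prime $q\in[240K,480K]$ and let $\zeta=e(1/q)$. Every point of the unit disc is $\rho$ times a convex combination of powers of $\zeta$, where $\rho=1/\cos(\pi/q)\le e^{10/q^2}$. The function $e(ny/P)$ is a product of $r$ unimodular functions of single bits. Represent both values of each factor, and also $\theta_n$, by independent random powers of $\zeta$. This gives random integers $a_0,\dots,a_r$ with
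\[
g(y)=\rho^{r+1}\,\bE\,\zeta^{a_0+a_1y_1+\dots+a_ry_r},\qquad\rho^{r+1}\le W^{30K/q^2}\le W^{1/(8q)}.
\]

Put $D=\log W/(2\log q)$ and $j=\lfloor D/q\rfloor$, so that $q^{j+1}\ge W^{1/(2q)}$. Note that $q$ is small and that $1/(8q)\ge10^{-4}\log W/\log P$. If $j=0$, then $W^{1/(2q)}$ is small, and $W$ samples as in (a), evaluated by Remark \ref{rem:easy}, suffice. Otherwise let $M=(q^j-1)/2$. By Hoeffding's inequality again, some average of $WM$ samples from the last display approximates $g$ uniformly within
\[
\tO\big(W^{1/(8q)}(WM)^{-1/2}\big)=\tO\big(W^{-1/2-1/(8q)}\big).
\]

Divide the samples into $W$ groups of size $M$. The sum of the roots of unity in a group lies in $\bZ[\zeta]$, and its coordinates in the basis $1,\zeta,\dots,\zeta^{q-2}$ lie in $[-M,M]$. They are therefore determined by their residues modulo $q^j$. Now expand
\[
\zeta^{a_0+a_1y_1+\dots+a_ry_r}=\zeta^{a_0}\prod_{i=1}^r\big(1+(\zeta^{a_i}-1)y_i\big).
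\]
In $\bZ[\zeta]$, the element $1-\zeta$ divides every $\zeta^a-1$, and $q$ divides $(1-\zeta)^{q-1}$. So all monomials of degree at least $(q-1)j$ vanish modulo $q^j$. The number of remaining monomials is at most
\[
\sum_{a\le D}\binom ra\le(er/D)^D=(2eK\log_2q)^D\le q^{2D}=W.
\]
The network computes these monomials in parallel. One affine map with integer entries in $[0,q^j)$ then gives $(q-1)W$ integers congruent to the required coordinates. We convert them to binary by (N3), reduce them to $[-M,M]$ and form the average by (N1). The cost is $(W,1)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:highdim}]
For Theorem \ref{thm:highdim}, take $L=1$. Constants may now depend on $s$ and $d$. Since $\|f\|_{L^\infty(\Omega)}\le1$, we may assume that $WL\ge2$. Put $N=(WL)^2$ and $\varepsilon=N^{-1/2-s/d}$.

\textbf{Step 1.} Frequency blocks. We periodize as in \citep[Corollary 1]{siegelxu}. Let $g$ be an extension of $f$ with $\int(1+|\xi|)^s|\widehat g|\le2$. Let $\chi$ be a smooth function that equals $1$ on $\Omega$ and is supported in $(-1/2,3/2)^d$. The Fourier coefficients of $\chi g$ on this cube are $a_\omega=2^{-d}(\widehat\chi*\widehat g)(\omega/2)$. The function $\widehat\chi$ decays rapidly, and $1+|\omega|\le2(1+|\omega/2-\xi|)(1+|\xi|)$. Hence $f(x)=\varphi(x/2)$ on $\Omega$, where
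\[
\varphi(x)=\sum_{\omega\in\bZ^d}a_\omega e(\omega\cdot x),\qquad\sum_\omega(1+|\omega|)^s|a_\omega|\lesssim1 .
\]
It suffices to approximate $\operatorname{Re}\varphi$ on $[0,1/2]^d$.

Put $R_j=2^j\lceil N^{1/d}\rceil$ and choose primes $P_j\in[R_j^d,2R_j^d]$. Let $\varphi_0$ collect the terms with $|\omega|_\infty\le R_0$, and $\varphi_j$ those with $R_{j-1}<|\omega|_\infty\le R_j$. The coefficients of $\varphi_j$ have $\ell^1$ norm $\cO(P_j^{-s/d})$ for $j\ge1$. So we can discard all but the first $\cO(\lambda)$ blocks with error $\cO(\varepsilon)$, and the remaining blocks satisfy $\log P_j\lesssim\lambda$.

\textbf{Step 2.} Reduction to one variable. Suppose for now that $x\in[0,1)^d$ is a dyadic point, given by a small number of bits. Fix $j$, and write $R=R_j$ and $P=P_j$. Put
\[
w=\sum_{i=1}^d\lfloor Rx_i\rfloor R^{-i},\qquad y=\lfloor Pw\rfloor .
\]
Modulo $1$, the number $R^{i-1}w$ is within $1/R$ of $x_i$. Also $R^{i-1}|w-y/P|\le1/R$. Thus $x_i\equiv R^{i-1}y/P+\delta_i/R\pmod1$ with $|\delta_i|\le2$. A small circuit computes $y$ and the rational numbers $\delta_i$. With $n(\omega)=\sum_i\omega_iR^{i-1}$, Taylor's formula gives
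\[
\varphi_j(x)=\sum_\tau\frac{(2\pi\ii\delta)^\tau}{\tau!}\sum_{\omega\text{ in block }j}a_\omega\Big(\frac\omega R\Big)^\tau e\big(n(\omega)y/P\big).
\]
The moduli of the outer coefficients sum to at most $e^{4\pi d}$. Truncating at $|\tau|\le\cO(\lambda)$ leaves a small number of terms and causes an error $\cO(\varepsilon)$. Each inner sum is a Fourier sum modulo $P$ whose coefficients have $\ell^1$ norm at most that of the block.

For $j=0$ we have $P\lesssim N$, so Remark \ref{rem:easy} computes the inner sums within $\varepsilon$.

For $j\ge1$, write $P=N^{1+\eta}$. Then $P^{1-\eta}\le N$. By Lemma \ref{lem:cyclic}(a), $\varphi_j$ is computable at cost $(W,L)$ with error
\[
\tO\big(\varepsilon\,N^{-\eta s/d}\,W^{\min\{C_0\eta,1\}/2}\big).
\]
The logarithm of the expression in parentheses is affine in $\eta$ on $[0,1/C_0]$ and decreasing afterwards. Its maximum is therefore attained at $\eta=0$ or $\eta=1/C_0$. Summing over $j$ gives the bound (\ref{upper}) at dyadic points, with $c_0=4/C_0$.

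For Theorem \ref{thm:highdim}, write $P=W^K$ and use Lemma \ref{lem:cyclic}(b) instead. The error in $\varphi_j$ is $\tO(W^{-1/2-Ks/d-10^{-4}/K})$, and $Ks/d+10^{-4}/K\ge\frac1{50}\sqrt{s/d}$. The other errors are also admissible, because $\varepsilon=W^{-1-2s/d}\le W^{-1/2-2\sqrt{s/d}}$.

\textbf{Step 3.} Real inputs. We use median smoothing, as in \citep{lu,siegel,nagler}. The function $\varphi$ is H\"older continuous with exponent $\min\{s,1\}$ and constant $\cO(1)$. So there is an integer $1\le p\lesssim\lambda$ such that moving each coordinate by at most $2^{-p}$ changes $\varphi$ by $\cO(\varepsilon)$. For $x\in[0,1/2]^d$ and $a=0,\dots,2d$, define a dyadic point by
\[
x^{(a)}_i=2^{-p}\Big\lfloor2^px_i+\frac a{2d+1}\Big\rfloor,\qquad i=1,\dots,d.
\]
For each $i$, there is at most one $a$ for which the number inside the floor has distance less than $1/(4d+2)$ from $\bZ$. Hence (N3) returns all bits of $x^{(a)}$ correctly for at least $d+1$ values of $a$. Apply the network of Step 2 to all $2d+1$ results, convert the real parts of the outputs to real numbers, and take their median. A majority of these numbers satisfy the error bound, so the median does too. The median is computed by a ReLU network whose size depends only on $d$.

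\textbf{Step 4.} Bounded weights. The network consists of $L'=\tO(L)$ affine maps with entries bounded by $2^{p'}$, where $p'$ is a small integer. Divide every matrix by $2^{p'}$, and the bias of the $l$th map by $2^{p'l}$, for $l=1,\dots,L'$. By positive homogeneity of $\sigma$, this divides the output by $2^{p'L'}$. We restore it with $p'L'=\tO(L)$ further layers, each of which doubles its input. All weights and biases now lie in $[-2,2]$.
\end{proof}

\section{Generalization error}\label{sec:gen}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\cH=\NN_2(\lambda^AW,\lambda^AL)$, and let $\mathcal N(\delta)$ be its $\delta$-covering number in $L^\infty(\Omega)$. For a bounded regression function and sub-Gaussian responses, the oracle inequality for truncated least squares \citep[Lemma 1]{bk} states that
\[
\bE\|\cT_{\beta_n}\widehat f_n-f_0\|_{L^2(\mu)}^2\lesssim\frac{(\log n)^2}n\Big(1+\log\mathcal N\Big(\frac1{n\beta_n}\Big)\Big)+\inf_{\phi\in\cH}\|\phi-f_0\|_{L^2(\mu)}^2,
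\]
where $\beta_n\ge1$ is a constant multiple of $\log n$. Since $|f_0|\le1$, replacing $\cT_{\beta_n}$ by $\cT_1$ does not increase the left side.

The class $\cH$ has depth $L'=\tO(L)$ and $S=\tO(W^2L)$ parameters. By \citep[Lemma 21]{ni}, $\log\mathcal N(\delta)\lesssim SL'\log(S/\delta)$ for $0<\delta<1$. So the first term is $\tO(W^2L^2/n)$. By Theorem \ref{thm:main} and (\ref{shape}), the second is $\tO((WL)^{-2-4s/d})$. For $WL\asymp n^{\frac d{4d+4s}}$, both are $\tO(n^{-\frac{d+2s}{2d+2s}})$.
\end{proof}

\end{document}
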